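# ITERATED EXPLICIT SOLUTIONS FOR CHAINS IN A SEMIDEFINITE INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subject of this paper is the semidefinite program

$$\text{maximize } \sum_{j=1}^k \operatorname{trace} C_j(Y_j-Y_{j-1}) \quad\text{subject to}\quad L=Y_0\preceq Y_1\preceq\cdots\preceq Y_k\preceq U .$$

Wolkowicz, 1993, solved the case $k=1$ explicitly. Applying his formula once for each $C_j$ yields a dual feasible point, which is optimal for diagonal data. We determine the factor by which its value can exceed the optimum in general. Let $n=\operatorname{rank}(U-L)$ and $\nu=\min\{n,k\}$. For symmetric $C_j$, the supremum of the factor is $1+\sqrt{n-1}$ when $k$ is unrestricted, and is an explicit number $r_k\sim\sqrt{k/2}$ when $n\ge k$. For positive semidefinite $C_j$, the worst factor has order $\nu^{1/3}$. It falls to order $\nu^{1/4}$ if the most violated constraint is always taken next, and no ordering rule has a smaller exponent.

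**Key words:** Interval semidefinite programming, explicit solutions, Loewner order, pivot rules, quantum state discrimination.

**AMS Subject Classification:** Primary 90C22, Secondary 15A45, 81P45.

## 1 INTRODUCTION

Consider the problem of placing a chain of matrices in an interval,

$$\textbf{(CIVP)}\qquad \begin{array}{ll}\text{maximize} & \sum_{j=1}^k \operatorname{trace} C_j(Y_j-Y_{j-1})\\ \text{subject to} & L=Y_0\preceq Y_1\preceq\cdots\preceq Y_k\preceq U.\end{array}$$

Here all matrices are real symmetric, $\preceq$ is the Loewner order, and $L\preceq U$. We write $\|X\|$ for the Frobenius norm and $X_+$ for the positive part of $X$. All projections are orthogonal.

Put $n=\operatorname{rank}(U-L)$ and factor $U-L=FF^t$, where $F$ has $n$ columns. Substitute $Y_j-Y_{j-1}=FZ_jF^t$ and rename $F^tC_jF$ as $C_j$. The program and its dual become

$$\begin{aligned}p^*&=\max\Big\{\sum_j\operatorname{trace}C_jZ_j:\ Z_j\succeq0,\ \sum_jZ_j\preceq I\Big\}\\ &=\min\{\operatorname{trace}S:\ S\succeq0,\ S\succeq C_1,\dots,S\succeq C_k\}.\end{aligned}\tag{1.1}$$

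Both are strictly feasible, so the values agree and are attained. We work with this form and exclude the trivial case $p^*=0$.

For $k=1$ this is the interval program solved by Wolkowicz [13, Theorem 2.2], who extended a linear programming result of Ben-Israel and Charnes [4]. His formula says that the projection on the range of $(C_1)_+$ is primal optimal and that $(C_1)_+$ is dual optimal. He closes by suggesting that finite algorithms for larger programs might be assembled from such solutions, as in [10].

For (CIVP) there is an obvious candidate. Bring in the dual constraints one at a time, and repair each violation by solving an interval program:

$$S_0=0,\qquad \Delta_j=(C_j-S_{j-1})_+,\qquad S_j=S_{j-1}+\Delta_j,\qquad \sigma=\operatorname{trace}S_k. \tag{1.2}$$

We call this the *sweep*. The matrix $S_k$ is dual feasible, so $\sigma\ge p^*$. If the $C_j$ are diagonal, the sweep takes coordinatewise maxima and $\sigma=p^*$. We ask how large $\sigma/p^*$ can be without commutativity, and whether a good ordering of the constraints helps.

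When all $C_j\succeq0$, (1.1) is the problem of minimum-error discrimination of quantum states [7, 14]. Its reduction to nested two-outcome problems is studied in [11]. One step of the sweep forms the *join*

$$A\vee B=A+(B-A)_+=\tfrac12(A+B+|A-B|),$$

which is the upper bound of $A$ and $B$ of least trace, see [2]. Incomparable matrices have no least upper bound [8], so repeated joins can overshoot. Sequential merging of pairwise upper bounds is nevertheless used in control as a substitute for large semidefinite programs [1, 5]. We know of no earlier worst-case analysis of (1.2).

The closest guarantee that we know concerns the dual feasible points $(\sum_jC_j^q)^{1/q}$, for $C_j\succeq0$ and $q\ge1$, see [9, 12]. Tyson's estimate [12] implies that $q=2$ loses a factor of at most $\sqrt k$. We show that no choice of $q$ improves this exponent, whereas the sweep does.

With $\nu=\min\{n,k\}$, our results are as follows.

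| Objectives | Method | Supremum of the ratio to $p^*$ | Result |
|---|---|---|---|
| symmetric, $n\ge k$ | sweep, arbitrary order | $r_k\sim\sqrt{k/2}$ | Theorem 2.1 |
| symmetric, $k$ unrestricted | sweep, arbitrary order | $1+\sqrt{n-1}$ | Theorem 2.1 |
| $C_j\succeq0$ | sweep, arbitrary order | $\Theta(\nu^{1/3})$ | Theorem 2.2 |
| $C_j\succeq0$ | sweep, most violated first or best order | $\Theta(\nu^{1/4})$ | Theorem 2.3 |
| $C_j\succeq0$, $n\ge k$ | knockout tournament of joins | $\Theta(k^{1/2})$ | Proposition 2.1 |

The main results are Theorems 2.2 and 2.3. Section 3 lists some questions that remain.

## 2 THEORETICAL RESULTS

The case $k=1$ of (1.1) shows that $\operatorname{trace}X_+$ is monotone in $X$, and that $\operatorname{trace}PX\le\operatorname{trace}X_+$ for every projection $P$. Let $P_j$ be the projection on the range of $\Delta_j$. Then

$$P_j(C_j-S_{j-1})=\Delta_j,\qquad P_jS_j=P_jC_j. \tag{2.1}$$

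The first lemma rests on the Fejér monotonicity of successive projections, see e.g. [3].

**Lemma 2.1** *Suppose that $G\succeq C_j$ for all $j>i$. Then $\|S_j-G\|\le\|S_i-G\|$ for all $j\ge i$. If also $G\succeq S_i$, then*

$$\operatorname{trace}(S_k-S_i)\le\operatorname{trace}(G-S_i)+\sqrt{n-1}\,\|G-S_i\|. \tag{2.2}$$

**Proof.** For $j>i$, (2.1) gives

$$\|S_{j-1}-G\|^2=\|S_j-G\|^2+\|\Delta_j\|^2+2\operatorname{trace}\Delta_j(G-C_j)\ge\|S_j-G\|^2 .$$

Inequality (2.2) is trivial if $S_k=S_i$. Otherwise let $j>i$ be the last index with $\Delta_j\ne0$. Then $P_j(S_k-G)P_j=P_j(C_j-G)P_j\preceq0$, so $S_k-G$ has at most $n-1$ positive eigenvalues. Hence

$$\operatorname{trace}(S_k-G)\le\sqrt{n-1}\,\|S_k-G\|\le\sqrt{n-1}\,\|S_i-G\|.$$

□

For $r\ge0$, let

$$f_r(x)=(r-1)^2+2(r+1)x-3x^2,\qquad \psi(r)=\frac{1+r+2\sqrt{r^2-r+1}}{3}.$$

Thus $\psi(r)$ is the larger root of $f_r$. Since $f_r(1)=r^2$, $f_r(r)=1$ and $f_r(r+1)=-4r$, we have $\psi(r)\ge1$, and $r<\psi(r)<r+1$ for $r>0$.

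**Lemma 2.2** *If $A\preceq B$ and $r\ge0$, then*

$$\operatorname{trace}A_++r\operatorname{trace}(B-A_+)_+\le\psi(r)\operatorname{trace}B_+ .$$

**Proof.** Let $P$ and $Q$ be the projections on the ranges of $A_+$ and $(B-A_+)_+$, and let $T=(P-rPQP)_+$. We have $0\preceq A_+=PAP\preceq PB_+P$ and $T=PTP$. The left side of the inequality therefore equals

$$\operatorname{trace}A_+(P-rPQP)+r\operatorname{trace}BQ\le\operatorname{trace}B_+(T+rQ).$$

It remains to show that each eigenvalue $x$ of $T+rQ$ is at most $\psi(r)$.

The space is an orthogonal sum of subspaces invariant under $P$ and $Q$, each of which is a line, or a plane on which both projections have rank one [6]. On a line, $x\le\max\{1,r\}$. On a plane, write $P=uu^t$, $Q=vv^t$ and $c=(u^tv)^2$. Then $T=\tau uu^t$ with $\tau=\max\{0,1-rc\}$.

If $\tau=0$, then $x\le r$. Otherwise $T+rQ$ has trace $\tau+r$ and determinant $\tau r(1-c)=\tau(\tau+r-1)$ on the plane. Its characteristic equation reads

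$$\tau^2+(r-1-x)\tau+x^2-rx=0.$$

As a quadratic in the real number $\tau$, this has discriminant $f_r(x)$. So $f_r(x)\ge0$ and $x\le\psi(r)$. □

Define $r_0=0$ and $r_{l+1}=\psi(r_l)$. Then $r_1=1$, $r_2=4/3$ and $r_3=(7+2\sqrt{13})/9$. For $u_l=r_l-\frac12$ the recursion becomes $(u_{l+1}-u_l)(3u_{l+1}+u_l)=1$. Thus, for $l\ge1$,

$$u_{l+1}^2-u_l^2=\frac{u_{l+1}+u_l}{3u_{l+1}+u_l}\in\Big[\frac13,\frac12\Big].$$

It follows that $u_{l+1}/u_l\to1$, so these differences tend to $\frac12$ and $r_k\sim\sqrt{k/2}$.

**Theorem 2.1** *For all symmetric $C_1,\dots,C_k$,*

$$\sigma\le\min\{r_k,\ 1+\sqrt{n-1}\}\,p^* .$$

*For fixed $n\ge k$, the supremum of $\sigma/p^*$ is $r_k$. For fixed $n$ and unrestricted $k$, it is $1+\sqrt{n-1}$.*

**Proof.** Let $G$ be dual optimal. Since $\|G\|\le\operatorname{trace}G$, the bound in $n$ follows from (2.2) with $i=0$. Lemma 2.2, with $A=C_j-S_{j-1}$ and $B=G-S_{j-1}$, gives

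$$\operatorname{trace}\Delta_j+r_{k-j}\operatorname{trace}(G-S_j)_+\le r_{k-j+1}\operatorname{trace}(G-S_{j-1})_+ .$$

Summing over $j$ gives $\sigma\le r_kp^*$.

For the examples, set $G=e_1e_1^t$. Call a step $S_j=S_{j-1}+\delta vv^t$, with $\delta\ge0$ and $\|v\|=1$, *admissible* if $v^t(G-S_j)v\ge0$. Every finite sequence of admissible steps is the sweep for the objectives

$$C_j=S_j-M(I-vv^t),\qquad M>0,$$

where $v$ is the vector of step $j$. Given $\epsilon>0$, a Schur complement shows that $C_j\preceq G+\epsilon I$ for all $j$ once $M$ is large. Then $p^*\le1+n\epsilon$. So it suffices to construct admissible sequences with large $\sigma$.

*Sharpness of $r_k$.* Suppose that $G-S_{j-1}$ is supported on the span of $e_1,\dots,e_j$ and has a unit eigenvector $u$ with eigenvalue $\mu>0$. We show by downward induction on $j$ that steps $j,\dots,k$ can add trace $r_{k-j+1}\mu$. The case $j=1$, $\mu=1$ is the assertion.

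For $j=k$, take $v=u$ and $\delta=\mu$. For $j<k$, put $r=r_{k-j}$ and $x=\psi(r)$. The equation

$$(1+s)(1+rs)=x(1+s+s^2)$$

is quadratic in $s$ with discriminant $f_r(x)=0$. Its root $s=(1+r-x)/(2(x-r))$ is positive. Put $a=(1+s)/(1+s+s^2)\in(0,1)$, and take the admissible step

$$v=\sqrt a\,u+\sqrt{1-a}\,e_{j+1},\qquad\delta=a\mu .$$

On the invariant plane spanned by $u$ and $e_{j+1}$, the matrix $(G-S_j)/\mu$ has trace $1-a$ and determinant $-a(1-a)$. Its positive eigenvalue there is $sa$. By induction, the total trace added is $a\mu+rsa\mu=x\mu$.

*Sharpness of $1+\sqrt{n-1}$.* We may assume $d=n-1\ge1$. Let

$$S(x,z)=(1-x)G+\frac z{\sqrt d}(I-G),$$

which has trace $1-x+z\sqrt d$. Given $x'<x$ and $z'>z$, put $h=x-x'+(z'-z)\sqrt d$ and $\alpha=(x-x')/h$. The $2d$ steps with

$$v=\sqrt\alpha\,e_1\pm\sqrt{1-\alpha}\,e_i\quad(2\le i\le n),\qquad\delta=h/(2d),$$

lead from $S(x,z)$ to $S(x',z')$. They add total trace $h$, and each of these vectors satisfies

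$$v^t(G-S(x,z))v=\frac{x(x-x')+z(z-z')}h\ge\frac{x^2+z^2-x'^2-z'^2}{2h}.$$

Hence all $2d$ steps are admissible if $x^2+z^2-x'^2-z'^2\ge2h^2$.

Now follow the spiral $(x,z)=\exp(-\eta\theta)(\cos\theta,\sin\theta)$ for $0\le\theta\le\theta_0<\pi/2$, where $0<\eta<\cot\theta_0$. It starts at $S(1,0)=0$, and along it $x$ decreases and $z$ increases. Divide $[0,\theta_0]$ into $N$ equal parts. On each part $h=O(1/N)$, while $x^2+z^2$ drops by at least a positive constant times $1/N$. So all steps are admissible for large $N$. Letting $\eta\to0$ and then $\theta_0\to\pi/2$ makes the final trace tend to $1+\sqrt d$. □

**Remark 2.1** For indefinite objectives, reordering cannot remove the growth $\sqrt k$. In dimension $k+1$, let $a=k^{-1/2}$ and

$$v_j=\sqrt a\,e_0+\sqrt{1-a}\,e_j,\qquad C_j=av_jv_j^t-M(I-v_jv_j^t).$$

By symmetry, all orders give the same $\sigma$. As above, $C_j\preceq e_0e_0^t+\epsilon I$ for large $M$. As $M\to\infty$, all eigenvalues of $C_j-S_{j-1}$ but one tend to $-\infty$, and the remaining eigenvector tends to $v_j$. By induction $\Delta_j\to\delta_jv_jv_j^t$, where

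$$\delta_j=a-a^2\sum_{i<j}\delta_i=a(1-a^2)^{j-1}.$$

Thus $\sigma\to(1-(1-1/k)^k)\sqrt k>0.63\sqrt k$.

We now turn to positive semidefinite objectives. The next lemma splits each step in two. One part is charged to a primal feasible point, obtained by running backwards through the sweep. The other part is estimated directly.

**Lemma 2.3** *Suppose that all $C_j\succeq0$. For any projections $\Pi_j\preceq P_j$,*

$$\sigma\le\Big(\sigma\sum_j\operatorname{trace}(I-\Pi_j)\Delta_j\Big)^{1/2}+\Big(p^*\sum_j\operatorname{trace}\Pi_jC_j\Big)^{1/2}. \tag{2.3}$$

**Proof.** By (2.1),

$$S_j=(I-\Pi_j)S_{j-1}+(I-\Pi_j)\Delta_j+\Pi_jC_j .$$

Let $K_k=I$ and $K_{j-1}=K_j(I-\Pi_j)$. These matrices are contractions, and

$$S_k=\sum_jK_j(I-\Pi_j)\Delta_j+\sum_jK_j\Pi_jC_j .$$

The matrices

$$Z_j=K_j\Pi_jK_j^t=K_jK_j^t-K_{j-1}K_{j-1}^t \tag{2.4}$$

are positive semidefinite and sum to $I-K_0K_0^t$. So they are primal feasible and $\sum_j\operatorname{trace}C_jZ_j\le p^*$. The Cauchy–Schwarz inequality gives

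$$\operatorname{trace}K_j(I-\Pi_j)\Delta_j\le\|\Delta_j^{1/2}\|\,\|(I-\Pi_j)\Delta_j^{1/2}\|=(\operatorname{trace}\Delta_j)^{1/2}(\operatorname{trace}(I-\Pi_j)\Delta_j)^{1/2},$$

$$\operatorname{trace}K_j\Pi_jC_j\le\|C_j^{1/2}K_j\Pi_j\|\,\|C_j^{1/2}\Pi_j\|=(\operatorname{trace}C_jZ_j)^{1/2}(\operatorname{trace}\Pi_jC_j)^{1/2}.$$

Sum over $j$ and apply Cauchy–Schwarz once more. □

In the examples below we use the fact that $p^*$ and $\sigma$ are unchanged by adding zero objectives, by adding zero rows and columns, or by restricting to a subspace containing the ranges of all $C_j$.

**Theorem 2.2** *If all $C_j\succeq0$, then*

$$\sigma\le\min\{4k^{1/3},\ 2n^{1/3}\}\,p^* .$$

*For every $n$ and $k$, there are objectives $C_j\succeq0$ of rank at most one with $\sigma\ge\frac16\nu^{1/3}p^*$.*

**Proof.** For the upper bounds, scale so that $p^*=1$, and let $G$ be dual optimal.

*The bound in $k$.* Let $B_j=2G-S_j$, and let $Q_j$ be the projection on the range of $(B_j)_+$. Then

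$$\operatorname{trace}(B_{j-1})_+\ge\operatorname{trace}Q_jB_{j-1}=\operatorname{trace}(B_j)_++\operatorname{trace}Q_j\Delta_j .$$

Therefore $\operatorname{trace}(B_j)_+\le2$ and $\sum_j\operatorname{trace}Q_j\Delta_j\le2$.

Fix $\epsilon>0$. Regard $P_jQ_jP_j$ as an operator on the range of $P_j$, and let $\Pi_j$ be its spectral projection for the eigenvalues at most $\epsilon$. Then $P_j-\Pi_j\preceq\epsilon^{-1}P_jQ_jP_j$, so

$$\sum_j\operatorname{trace}(I-\Pi_j)\Delta_j\le2/\epsilon .$$

The matrices $Q_j\Pi_jQ_j$ and $\Pi_jQ_j\Pi_j$ have the same eigenvalues, so $Q_j\Pi_jQ_j\preceq\epsilon I$. Also $P_jB_jP_j=P_j(2G-C_j)P_j\succeq P_jC_jP_j$ by (2.1). Hence

$$\operatorname{trace}\Pi_jC_j\le\operatorname{trace}\Pi_j(B_j)_+=\operatorname{trace}Q_j\Pi_jQ_j(B_j)_+\le2\epsilon .$$

Lemma 2.3 gives $\sigma\le\sqrt{2\sigma/\epsilon}+\sqrt{2k\epsilon}$. The choice $\epsilon=\sqrt{\sigma/k}$ yields $\sigma^3\le64k$.

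*The bound in $n$.* Replace $G$ by $G+\epsilon I$, and put $g=\operatorname{trace}G$ and $W=G^{-1/2}$. By (2.1),

$$S_j^2-S_{j-1}^2=\Delta_jC_j+C_j\Delta_j-\Delta_j^2 .$$

Since $WC_jW\preceq I$,

$$\operatorname{trace}WC_j\Delta_j\le\|C_j^{1/2}W\Delta_j^{1/2}\|\,\|C_j^{1/2}\Delta_j^{1/2}\|\le(\operatorname{trace}\Delta_j)^{1/2}(\operatorname{trace}G\Delta_j)^{1/2}.$$

Summing gives $\operatorname{trace}WS_k^2\le2(\sigma\operatorname{trace}GS_k)^{1/2}$. Lemma 2.1 gives $\|S_k\|\le2\|G\|$, so $\operatorname{trace}GS_k\le2g^2$. Consequently

$$\sigma^2\le(\operatorname{trace}G^{1/2})(\operatorname{trace}WS_k^2)\le\sqrt{ng}\cdot2g\sqrt{2\sigma}.$$

This says $\sigma^3\le8ng^3$. Now let $\epsilon\to0$.

*The example.* We may assume $n=k=\nu\ge2$. Put $b=\nu^{-1/2}$, $\lambda=\nu^{-2/3}$ and $C_1=e_1e_1^t$. Let $j\ge2$, and suppose that $S_{j-1}\succeq e_1e_1^t$ is supported on the span of $e_1,\dots,e_{j-1}$. Set $R=(S_{j-1}+\lambda I)^{-1}$ and $h=e_1^tRe_1$. Then

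$$1\le1/h\le e_1^tS_{j-1}e_1+\lambda .$$

Define $C_j=xx^t$, where

$$x=a_je_1+be_j,\qquad a_j^2=(1-b^2/\lambda)/h .$$

We have $x^tRx=1$, so $z=Rx$ satisfies $(C_j-S_{j-1})z=\lambda z$. The matrix $C_j-S_{j-1}$ has at most one positive eigenvalue. Hence $\Delta_j=\lambda zz^t/\|z\|^2$, and the induction continues.

Since $e_1^tz=a_jh$ and $e_j^tz=b/\lambda$,

$$e_1^t\Delta_je_1\le a_j^2h^2\lambda^3/b^2\le\lambda^3/b^2=1/\nu .$$

Thus $e_1^tS_je_1\le2$ throughout, and $a_j^2\le(1-\nu^{-1/3})(2+\nu^{-2/3})\le2$. It follows that $4e_1e_1^t+2b^2\sum_{j\ge2}e_je_j^t$ is dual feasible, so $p^*\le6$. On the other hand, $\sigma=1+(\nu-1)\lambda\ge\nu^{1/3}$. □

The *most violated rule* chooses, at step $j$, an unused objective $C$ that maximizes $\operatorname{trace}(C-S_{j-1})_+$. We number the objectives in the order in which they are used.

**Theorem 2.3** *Suppose that all $C_j\succeq0$.*

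1. *The most violated rule gives $\sigma\le\min\{9k^{1/4},\ 19n^{1/4}\}\,p^*$.*
2. *A uniformly random order gives $\mathbb E\,\sigma\le9k^{1/4}p^*$.*

*For every $n$ and $k$, there are objectives $C_j\succeq0$ of rank at most one for which every order gives $\sigma\ge\frac1{28}\nu^{1/4}p^*$.*

**Proof.** *The bounds in $k$.* We treat both orders together; for the most violated rule the expectations can be dropped. Put $d_i=\mathbb E\operatorname{trace}\Delta_i$. Then

$$\mathbb E\operatorname{trace}(C_j-S_{i-1})_+\le d_i\qquad(j\ge i). \tag{2.5}$$

For the rule this holds by definition. For the random order it is an equality, because $C_j$ and $C_i$ have the same distribution given the first $i-1$ choices. Since $S_{j-1}\succeq S_{i-1}$, (2.5) implies that $d_i$ is nonincreasing. Hence

$$\sum_{i=1,2,4,\dots;\ i\le k}i\,d_i\le2\sum_{j=1}^kd_j=2\,\mathbb E\,\sigma . \tag{2.6}$$

Divide the steps into blocks $J=\{j:\ i\le j<2i,\ j\le k\}$, where $i$ is a power of two. For $j\in J$, let $R_j=\sum_{l\in J,\,l\ge j}P_l$. Changing the order of summation and using (2.1),

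$$\sum_{j\in J}\operatorname{trace}R_j\Delta_j=\sum_{l\in J}\operatorname{trace}P_l(S_l-S_{i-1})=\sum_{l\in J}\operatorname{trace}P_l(C_l-S_{i-1}).$$

By (2.5), the expectation of this sum is at most $i\,d_i$.

Regard $P_jR_jP_j$ as an operator on the range of $P_j$, and let $\Pi_j$ be its spectral projection for the eigenvalues at most $8$. Then $P_j-\Pi_j\preceq\frac18P_jR_jP_j$, and (2.6) gives

$$\mathbb E\sum_{j=1}^k\operatorname{trace}(I-\Pi_j)\Delta_j\le\tfrac14\,\mathbb E\,\sigma . \tag{2.7}$$

Next we bound the sum of the $\Pi_j$ over one block. Let $A_j=\sum_{l\in J,\,l\ge j}\Pi_l$. Since $A_j\preceq R_j$, we have $\Pi_jA_j\Pi_j\preceq8\Pi_j$. Telescoping $A_j^2-A_{j+1}^2$ gives

$$A_i^2=\sum_{j\in J}(\Pi_jA_j+A_j\Pi_j-\Pi_j).$$

Let $\alpha$ be the largest eigenvalue of $A_i$, with unit eigenvector $x$. Then $x^tA_jx\le\alpha$ and $\sum_{j\in J}\|\Pi_jx\|^2=\alpha$. Cauchy–Schwarz, first for the form $A_j$ and then for the sum, yields

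$$\alpha^2\le2\sum_{j\in J}(\Pi_jx)^tA_jx\le2\sqrt{8\alpha}\sum_{j\in J}\|\Pi_jx\|\le2\alpha\sqrt{8i}.$$

So $\alpha\le2\sqrt{8i}$. Summing over the blocks,

$$\sum_{j=1}^k\Pi_j\preceq\frac{2\sqrt{8k}}{1-2^{-1/2}}\,I\preceq20\sqrt k\,I .$$

Every $C_j$ lies below a dual optimal matrix, so $\sum_j\operatorname{trace}\Pi_jC_j\le20\sqrt k\,p^*$. Take expectations in (2.3), and use (2.7) and Cauchy–Schwarz. The result is

$$\mathbb E\,\sigma\le\tfrac12\,\mathbb E\,\sigma+\sqrt{20}\,k^{1/4}p^*,$$

which proves both bounds in $k$.

*The bound in $n$.* This follows from the bound in $k$ unless $k>6n$. In that case put $i=6n$ and $\sigma_i=\operatorname{trace}S_i$. The first $i$ steps obey the most violated rule for $C_1,\dots,C_i$, and the optimal value for these objectives is at most $p^*$. So $\sigma_i\le9(6n)^{1/4}p^*$.

Let $\delta=d_{i+1}\le\sigma_i/i$. By the rule, $C_j\preceq S_i+\delta I$ for all $j>i$. Inequality (2.2) with $G=S_i+\delta I$ gives $\sigma-\sigma_i\le2n\delta\le\sigma_i/3$. Thus $\sigma\le12(6n)^{1/4}p^*\le19n^{1/4}p^*$.

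*The example.* Take

$$C_j=x_jx_j^t,\qquad x_j=e_0+be_j,\qquad b=\nu^{-1/2},\qquad 1\le j\le\nu . \tag{2.8}$$

These vectors span a space of dimension $\nu$. By symmetry, all orders give the same $\sigma$. For each $\eta>0$, the matrix

$$G_\eta=(1+\eta)e_0e_0^t+(1+1/\eta)\,b^2\sum_{j=1}^\nu e_je_j^t$$

is dual feasible. The choice $\eta=1$ shows that $p^*\le4$.

Now let $\eta=\nu^{-1/4}$, so that $b=\eta^2$. Then

$$\|S_1-G_\eta\|\le\|x_1x_1^t-e_0e_0^t\|+\|G_\eta-e_0e_0^t\|\le2\eta+3\eta .$$

By Lemma 2.1, $e_0^tS_je_0\le1+6\eta$ for all $j$. Moreover $S_{j-1}e_j=0$. For $y=e_j+se_0$ with $s=\eta/6$, we get

$$y^t(C_j-S_{j-1})y\ge(b+s)^2-(1+6\eta)s^2\ge2bs-6\eta s^2=\eta^3/6 .$$

Since $\|y\|^2\le37/36$, every step has $\operatorname{trace}\Delta_j\ge\eta^3/7$. Hence $\sigma\ge\nu\eta^3/7=\nu^{1/4}/7$. □

One might expect a knockout tournament of joins to accumulate less error than the sweep, since each objective passes through only about $\log_2k$ joins. In the worst case it accumulates more.

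**Proposition 2.1** *Let all $C_j\succeq0$, and let $S$ be any bracketing of $C_1\vee\cdots\vee C_k$. Then $S$ is dual feasible, and*

$$S\preceq\Big(\sum_jC_j^2\Big)^{1/2},\qquad\operatorname{trace}S\le\sqrt k\,p^* .$$

*For the objectives (2.8) with $\nu=k\ge2$, every bracketing that starts by joining $\lfloor k/2\rfloor$ disjoint pairs gives $\operatorname{trace}S\ge\frac1{17}\sqrt k\,p^*$.*

**Proof.** Feasibility is clear. The identity

$$(A\vee B)^2+\big(A+B-(A\vee B)\big)^2=A^2+B^2$$

gives $S^2\preceq\sum_jC_j^2$ by induction, and the square root is operator monotone. The trace bound now follows from Tyson's estimate [12], for which we include a short proof. If $G\succ0$ is dual feasible, then $C_jG^{-1}C_j\preceq C_j$, so

$$(\operatorname{trace}S)^2\le(\operatorname{trace}G)(\operatorname{trace}G^{-1}S^2)\le(\operatorname{trace}G)\sum_j\operatorname{trace}C_j\le k(\operatorname{trace}G)^2 .$$

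Take the infimum over $G$.

In (2.8), the vectors $x_i+x_j$ and $x_i-x_j$ are orthogonal. The matrix $|C_i-C_j|$ is the projection on their span multiplied by $\frac12\|x_i+x_j\|\,\|x_i-x_j\|\ge\sqrt2\,b$. If $C_i$ and $C_j$ are paired and $u=(e_i-e_j)/\sqrt2$, then

$$u^tSu\ge u^t(C_i\vee C_j)u\ge b/\sqrt2 .$$

Disjoint pairs give orthonormal vectors $u$. So $\operatorname{trace}S\ge\lfloor k/2\rfloor/\sqrt{2k}\ge\sqrt k/(3\sqrt2)$, while $p^*\le4$. □

**Remark 2.2** The sweep is one such bracketing, so for $C_j\succeq0$ it is never worse than the dual point $(\sum_jC_j^2)^{1/2}$. Other powers do not improve the exponent $\frac12$. For (2.8) with $\nu=k$, the Gram matrix of the $x_j$ has the eigenvalue $k+1/k$ once and the eigenvalue $1/k$ with multiplicity $k-1$. Since $\|x_j\|\ge1$, every $q\ge1$ gives

$$\operatorname{trace}\Big(\sum_jC_j^q\Big)^{1/q}\ge k^{1/q}+(k-1)k^{-1/q}\ge2\sqrt{k-1}\ge\tfrac12\sqrt{k-1}\;p^* .$$

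**Remark 2.3** The explicit solution can also serve as a primal pivot, by reoptimizing $Z_i$ and $Z_j$ with their sum held fixed. This can stall at the value $p^*/k$. Let $H$ be a Kronecker power of $2I_4-\mathbf 1\mathbf 1^t$, of order $k=n$. It is a symmetric Hadamard matrix with unit diagonal. Let $h_j$ be its columns, and put $C_j=h_jh_j^t$.

The point $Z_j=e_je_j^t$ has value $k$. No pivot improves it, because $C_i$ and $C_j$ have the same principal submatrix on $\{i,j\}$. Yet $Z_j=h_jh_j^t/k$ and $S=kI$ show that $p^*=k^2$.

## 3 CONCLUSION

For the coordinatewise order, $k$ explicit interval solutions solve (CIVP), and the order in which they are used is irrelevant. For the Loewner order the same procedure can lose an unbounded factor, whose size we have determined. When the objectives are positive semidefinite, the arrangement of the steps decides the exponent: it is $\frac12$ for a tournament, $\frac13$ for a sweep in arbitrary order, and $\frac14$ under the most violated rule.

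That rule uses $O(k^2)$ eigenvalue decompositions. A random order achieves the same bound in $k$, in expectation, with only $k$ of them. The upper bounds in $k$ also hold for complex Hermitian data, since the usual real representation doubles both $\sigma$ and $p^*$. In particular, they apply to quantum state discrimination.

The constants in Theorem 2.1 are best possible. In Theorems 2.2 and 2.3 we have found the exponents but not the best constants. Our lower bounds concern joins formed with the single interval $[L,U]$. Varying the interval from step to step produces other pairwise upper bounds, and it would be interesting to know how much an adaptive choice can gain.

## References

[1] X. ALLAMIGEON, S. GAUBERT, E. GOUBAULT, S. PUTOT, and N. STOTT. A scalable algebraic method to infer quadratic invariants of switched systems. *ACM Trans. Embedded Computing Systems*, 15(4), 2016.

[2] K.M.R. AUDENAERT and M. MOSONYI. Upper bounds on the error probabilities and asymptotic error exponents in quantum multiple state discrimination. *J. Math. Phys.*, 55:102201, 2014.

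[3] H.H. BAUSCHKE and J.M. BORWEIN. On projection algorithms for solving convex feasibility problems. *SIAM Review*, 38:367–426, 1996.

[4] A. BEN-ISRAEL and A. CHARNES. An explicit solution of a special class of linear programming problems. *Operations Research*, 16:1166–1175, 1968.

[5] S. GAUBERT and N. STOTT. Tropical Kraus maps for optimal control of switched systems. In *Proceedings of the 56th IEEE Conference on Decision and Control*, 2017.

[6] P.R. HALMOS. Two subspaces. *Trans. Amer. Math. Soc.*, 144:381–389, 1969.

[7] C.W. HELSTROM. *Quantum Detection and Estimation Theory.* Academic Press, New York, 1976.

[8] R.V. KADISON. Order properties of bounded self-adjoint operators. *Proc. Amer. Math. Soc.*, 2:505–510, 1951.

[9] T. OGAWA and H. NAGAOKA. Strong converse to the quantum channel coding theorem. *IEEE Trans. Inform. Theory*, 45:2486–2489, 1999.

[10] P.D. ROBERS and A. BEN-ISRAEL. Interval programming. *I&EC Process Design and Development*, 8:496–501, 1969.

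[11] M. ROSATI, G. DE PALMA, A. MARI, and V. GIOVANNETTI. Optimal quantum state discrimination via nested binary measurements. *Phys. Rev. A*, 95:042307, 2017.

[12] J. TYSON. Two-sided estimates of minimum-error distinguishability of mixed quantum states via generalized Holevo–Curlander bounds. *J. Math. Phys.*, 50:032106, 2009.

[13] H. WOLKOWICZ. Explicit solutions for interval semidefinite linear programs. Technical Report CORR 93-29, University of Waterloo, 1993.

[14] H.P. YUEN, R.S. KENNEDY, and M. LAX. Optimum testing of multiple hypotheses in quantum detection theory. *IEEE Trans. Inform. Theory*, 21:125–134, 1975.
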